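# A rank condition for the invertibility of a fully nonlinear structural vector autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent innovation analysis identifies the shocks of a fully nonlinear structural vector autoregression by assuming that they can be computed from the data. We ask whether an economy that violates this assumption can pass for one that satisfies it. We study the shock distributions of Virolainen (2026), whose scale and shape follow logistic transitions in one observed variable. We allow any number of shocks, hidden states, measurement error, and a measurable structural map. For an open set of logistic parameters of full measure, we prove a dichotomy. The log-density ratio of the contrastive problem, if continuous, has finite rank exactly when the size of each shock is either determined by the data or independent of them. The rank is then twice the number of shocks of the first kind. Invertibility can therefore be replaced by a condition on fit. Moreover, any single statistic whose conditional distribution varies within the assumed family has the size of a true shock, and under continuity it is that shock up to a fixed sign. Approximate fit gives approximate recovery of sizes, uniformly over structural maps. The dichotomy fails for Gaussian shocks and for any finite number of regimes.

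## 1 Introduction

Structural vector autoregressive (SVAR) analysis treats economic shocks as functions of current and past observations. This property, invertibility, can fail when shocks outnumber variables, when a state variable is omitted, or when the data contain measurement error. In linear models, its failure can often be detected through non-Gaussianity (Chen, Choi, and Escanciano, 2017; Gouriéroux, Monfort, and Renne, 2020) or with external instruments and additional series (Plagborg-Møller and Wolf, 2022; Andriollo, 2026).

Identification results for nonlinear models typically assume invertibility. This is so in Duffy and Mavroeidis (2026), in the independent innovation analysis (IIA) of Morioka, Hälvä, and Hyvärinen (2021), and in the general contrastive learning (GCL) method on which IIA builds (Hyvärinen, Sasaki, and Turner, 2019). Khemakhem et al. (2020) and Hälvä et al. (2021) admit noise, but add it to the output of an injective map. Sahani (2026) avoids injectivity by assuming three conditionally independent observations and exponential-family posteriors.

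One might expect the assumption to be untestable. Any vector with a positive density is an invertible function of independent variables, so a nonlinear model can absorb omitted shocks (Hyvärinen and Pajunen, 1999). Kolesár and Plagborg-Møller (2025) show that, with an unrestricted structural function, both non-Gaussianity and heteroskedasticity leave very large identified sets.

Virolainen (2026) sharpens IIA by placing the shocks in a particular two-parameter exponential family, with scale and shape driven by a scalar auxiliary variable. If the structural map is a diffeomorphism in the shocks, these are generically identified up to order and sign. The application in that paper contains only industrial production and the oil price, which presumably respond to more than two shocks. Could such a model fit perfectly while its shocks are mixtures of the true ones?

We show that generically it could not. Theorem 1 states that the log-density ratio targeted by GCL has finite rank if and only if no shock has its size partly revealed. This criterion does not depend on which sufficient statistics or natural parameters the researcher fits. Theorem 2 obtains the conclusions of Virolainen (2026) from the fit of the classifier, without assuming invertibility, differentiability, or the correct number of shocks. Theorem 3 verifies one shock at a time, and so also applies to systems that are not invertible. To our knowledge, these are the first results in which invertibility of a fully nonlinear SVAR is deduced from the distribution of the data.

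The proof studies the conditional Laplace transform of the shock sizes given the data. Finite rank forces its complex zeros to be the same for all values of the data. The conditional distributions are then translates of one another, and variation in scale forces them to be degenerate in every coordinate that moves. Virolainen (2026) uses the complex singularities of the logistic paths to compare two parametric representations. We use them to show that a scalar variable does the work of a separate instrument for each shape parameter. The use of Hadamard factorization goes back to Cramér (1936). Related ideas appear in the comparison of exponential experiments with a common natural parameter (Ehm and Müller, 1983) and in the theory of cuts (Barndorff-Nielsen and Koudou, 1995).

Section 2 sets out the model, and Section 3 gives the identification results and their limits. Section 4 considers impulse responses, and Section 5 concludes. All proofs are in the appendix.

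## 2 The model

### 2.1 A nonlinear SVAR model without invertibility

Let the observed vector $y_t\in\mathbb R^d$ satisfy
$$
y_t=f(w_t,e_t,\xi_t). \tag{2.1}
$$
Here $w_t$ is an observed finite-dimensional history, and $e_t\in\mathbb R^n$ contains the shocks that are modulated by an observed scalar $u_t$. The variable $\xi_t$ takes values in a Polish space and collects all other unobservables, such as hidden states, past shocks, and measurement errors. The function $f$ is measurable, and $n$ is finite, unknown, and unrelated to $d$. We call $|e_{it}|$ the *size* of shock $i$.

The model of Virolainen (2026) is the case in which $w_t=\boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p})$, $\xi_t$ is absent, $n=d$, and $f(w,\cdot)$ is a diffeomorphism.

### 2.2 Assumptions about the shocks

Fix $\varepsilon>0$. Following Virolainen (2026), define
$$
q(x)=\big(q_1(x),q_2(x)\big)=\Big(x^2,\ \sqrt{x^2+\varepsilon}-\sqrt\varepsilon\Big),\qquad
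p(x;\lambda)=\frac{\exp\{\lambda'q(x)\}}{Z(\lambda)}, \tag{2.2}
$$
where $\lambda\in(-\infty,0)\times\mathbb R$ and $Z(\lambda)$ is the normalizing constant. Let $\nu$ be the law of $u_t$.

**Assumption 1.**

(i) Given $(u_t,w_t,\xi_t)$, the shocks are independent and $e_{it}$ has density $p(\cdot\,;\lambda_i(u_t))$.

(ii) Given $w_t$, the variables $\xi_t$ and $u_t$ are independent.

(iii) The law of $(w_t,u_t)$ has the same null sets as the product of its marginals, and the support of $\nu$ has an accumulation point in $\mathbb R$.

Part (ii) is the exclusion restriction, and it is empty when $\xi_t$ is absent. It also covers nonlinear state-space models in which $u_t$ is an exogenous Markov chain. In that case, take $w_t=(\boldsymbol y_{t-1},u_{t-1})$ and let $\xi_t$ contain the lagged state and the measurement error.

Given $(w_t,u_t)=(w,u)$, the variables $e_t$ and $\xi_t$ are independent, and the law of $\xi_t$ depends on $w$ only. Denote their joint law by $P_{w,u}$. It is defined for every real $u$, and its null sets do not depend on $u$.

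### 2.3 Specification of the natural parameters

We use the logistic paths of Virolainen (2026):
$$
\begin{aligned}
\Lambda_{ij}(u)&=[1+\exp\{-\kappa_{ij}(u-\mathfrak c_{ij})\}]^{-1},\qquad \kappa_{ij}>0,\quad j=1,2,\\
\lambda_{i1}(u)&=-\exp\{-a_{i1}-\Delta_{i1}\Lambda_{i1}(u)\},\\
\lambda_{i2}(u)&=-\exp\{-\tfrac12a_{i1}-\tfrac12\Delta_{i1}\Lambda_{i1}(u)-a_{i2}-\Delta_{i2}\Lambda_{i2}(u)\}.
\end{aligned}\tag{2.3}
$$
The transition $\Lambda_{i1}$ moves the scale of shock $i$, and $\Lambda_{i2}$ moves its shape. Write $\boldsymbol\lambda(u)\in\mathbb R^{2n}$ for the stacked natural parameters.

For complex $u$, the function $\Lambda_{ij}$ has simple poles at $\mathfrak c_{ij}+(2k+1)\pi\mathrm i/\kappa_{ij}$, $k\in\mathbb Z$. Let $\Omega$ be the connected component containing $\mathbb R$ of the open set
$$
\{u\in\mathbb C:\ \Lambda_{i1}(u)\text{ is finite and }|\Delta_{i1}\operatorname{Im}\Lambda_{i1}(u)|<\pi/2\text{ for all }i\}.
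$$
On $\Omega$, every $\lambda_{i1}$ is holomorphic and has negative real part.

**Assumption 2.** The natural parameters are given by (2.3), and:

(i) every $\Delta_{ij}$ is nonzero, and the $2n$ locations $\mathfrak c_{ij}$ are distinct;

(ii) for each $i$, the set $\Omega$ contains a pole of $\Lambda_{i2}$.

**Lemma 1.** *The parameter vectors satisfying Assumption 2 form an open set whose complement has Lebesgue measure zero. Under Assumption 2(i), the vectors $\boldsymbol\lambda(u)-\boldsymbol\lambda(u_0)$, $u\in U$, span $\mathbb R^{2n}$ for every $u_0\in\mathbb R$ and every $U\subset\mathbb R$ with an accumulation point.*

Appendix A.1 gives the proof and checks Assumption 2 for the benchmark Monte Carlo design of Virolainen (2026).

## 3 Identification without invertibility

### 3.1 The rank of the contrastive problem

GCL trains a classifier to distinguish $(y_t,w_t,u_t)$ from $(y_t,w_t,u_t^*)$, where $u_t^*$ is an independent draw from $\nu$. Its population objective is
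$$
\mathcal L(r)=-E\log\big(1+e^{-r(y_t,w_t,u_t)}\big)-E\log\big(1+e^{r(y_t,w_t,u_t^*)}\big).
$$
Under Assumption 1, the two laws are equivalent. The almost surely unique maximizer of $\mathcal L$ is their log-density ratio $r^\circ$.

Let $\mathcal R_k$ be the class of classifiers
$$
r(y,w,u)=\mu(w,u)'\psi(y,w)+\phi(w,u)+\eta(y,w), \tag{3.1}
$$
where $\mu$ and $\psi$ take values in $\mathbb R^k$ and all four functions are measurable. The *rank* $R(w)$ is the least $k$ for which $r^\circ(\cdot,w,\cdot)$ has this form almost everywhere. It is infinite if no such $k$ exists. The rank depends only on the distribution of the observed variables.

The classifier of Morioka, Hälvä, and Hyvärinen (2021), with learned sufficient statistics, belongs to some $\mathcal R_k$. That of Virolainen (2026) has the form
$$
r(y,w,u)=\sum_{j=1}^m\lambda_j^*(u)'q\big(h_j(y,w)\big)+\phi(w,u)+\eta(y,w), \tag{3.2}
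$$
with $m=d$ and the normalizing constants absorbed in $\phi$. We leave $m$ free.

### 3.2 The identification results

The first result characterizes the economies for which some classifier of finite rank is correctly specified.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for almost every $w$, the conditional support of $y_t$ given $w_t=w$ has a connected subset of probability one on which $r^\circ(\cdot,w,u)$ is continuous for every $u$. Then, for almost every $w$, the following are equivalent:*

*(a) $R(w)<\infty$.*

*(b) There is a set $J\subset\{1,\dots,n\}$ such that, under every $P_{w,u}$, the sizes $(|e_{it}|)_{i\in J}$ are functions of $y_t$ and the vector $(|e_{it}|)_{i\notin J}$ is independent of $y_t$.*

*In that case, $R(w)=2|J|$. Moreover, if $\sup_{r\in\mathcal R_k}\mathcal L(r)=\mathcal L(r^\circ)$ for some finite $k$, then (a) and (b) hold for almost every $w$.*

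The proof is in Appendices A.3 and A.4. As an example, $y_t=e_{1t}$ has rank two, whereas $y_t=e_{1t}+\xi_t$ has infinite rank for independent Gaussian noise of any positive variance. In general, a partly revealed size leaves a strictly positive gap between $\mathcal L(r^\circ)$ and the best fit in each $\mathcal R_k$.

We next describe what the classifier (3.2) recovers when it fits. For $c>0$, let $T_c$ be the transformed-scale map of Virolainen (2026), the odd increasing function with $q_2(T_c(x))=c\,q_2(x)$. Since $q$ is even, statements about signs need a further condition.

**Condition C.** The functions $f$ and $h$ are continuous, and $(w_t,\xi_t)$ has connected support.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let a classifier of the form (3.2) attain $\mathcal L(r^\circ)$. Assume that:*

*(a) no nontrivial linear combination of its $2m$ learned natural parameters is $\nu$-almost everywhere constant;*

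*(b) for almost every $w$, the conditional support of $h(y_t,w_t)$ given $w_t=w$ is connected and contains a neighborhood of the origin in $\mathbb R^m$.*

*Then there are distinct indices $\pi(1),\dots,\pi(m)$ and constants $c_j>0$ such that, almost surely,*
$$
|h_j(y_t,w_t)|=T_{c_j}\big(|e_{\pi(j)t}|\big),\qquad j=1,\dots,m.
$$
*If the learned paths have the form (2.3), then every $c_j=1$. Under Condition C, $h_j(y_t,w_t)=\iota_jT_{c_j}(e_{\pi(j)t})$ almost surely, with constants $\iota_j\in\{-1,1\}$.*

Appendix A.5 contains the proof. Conditions (a) and (b) concern only the fitted classifier and the data. In Virolainen (2026), invertibility guarantees that the restricted classifier attains $\mathcal L(r^\circ)$. Theorem 2 shows that this observable consequence can replace the assumption.

A system may contain some recoverable shocks and others that are only partly revealed. Its rank is then infinite, but the recoverable shocks can still be recognized.

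**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $X_t=h(y_t,w_t)$ be any real-valued statistic. Suppose that, given $(u_t,w_t)$, it has density $p(\cdot\,;\mu(u_t))$ for some measurable path $\mu$ that is not $\nu$-almost everywhere constant. Then there is a unique $i$ such that*
$$
\mu=\lambda_i\quad\nu\text{-almost everywhere},\qquad |X_t|=|e_{it}|\quad\text{almost surely}.
$$
*Under Condition C, $X_t=\iota e_{it}$ almost surely for a constant $\iota\in\{-1,1\}$.*

See Appendix A.6 for the proof. Conversely, a shock that is a function of the data satisfies the hypothesis. The theorem therefore identifies the sizes of all such shocks, without fitting the others. It also removes the ambiguity $T_c$ without restricting the learned path, because it uses the base measure in (2.2), which the classifier absorbs in $\eta$.

Theorem 3 answers the question in the introduction. Suppose the data can be generated by an invertible model $y_t=f^*(w_t,e_t^*)$ whose shocks satisfy Assumption 1(i) with arbitrary nonconstant paths. The theorem applies to each coordinate of $e_t^*$, and their conditional independence makes the resulting indices distinct. Under Condition C, the vector $e_t^*$ thus consists of true shocks up to order and sign, and $f^*$ is the true structural map.

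### 3.3 Approximate fit

Fix a compact set of parameters for one logistic path $\mu$, all of which give nonconstant paths. Each path defines a reference law, obtained by keeping the law of $(u_t,w_t)$ and drawing $X_t$ from $p(\cdot\,;\mu(u_t))$. Let $D(X_t)$ be the infimum of the Kolmogorov distances between these laws and the actual law of $(X_t,u_t,w_t)$.

**Corollary 1.** *Fix a law of $(e_t,u_t,w_t)$ compatible with Assumptions 1 and 2. For every $\delta>0$, there is a $\delta'>0$ such that*
$$
D(X_t)<\delta'\quad\Longrightarrow\quad\min_i P\big(\big||X_t|-|e_{it}|\big|>\delta\big)<\delta .
$$
*The same $\delta'$ works for every $d$, every $\xi_t$ satisfying Assumption 1, and all measurable $f$ and $h$.*

The proof, in Appendix A.7, uses compactness and gives no rate. If $u_t$ is an exogenous Markov chain, we may take $w_t=u_{t-1}$, put $\boldsymbol y_{t-1}$ in $\xi_t$, and treat $(y_t,\boldsymbol y_{t-1})$ as the output of (2.1). The fixed law then does not involve the structural map. The distance $D$ compares trivariate distribution functions, whatever the dimension and lag order of the system.

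### 3.4 Limits of the results

The dichotomy is not a general property of IIA. If $\lambda_{i2}\equiv0$, the shocks are Gaussian and $e_{1t}+e_{2t}$ has rank at most one. Gaussian shocks with modulated means and variances also remain in their family when Gaussian noise is added. Continuity is needed in Theorem 1, since the censored variable $\min(|e_{1t}|,1)$ has rank at most three.

Under invertibility, $2d+1$ suitable values of $u_t$ suffice for Theorem 1 of Virolainen (2026). No finite number suffices to verify invertibility.

**Proposition 1.** *Let Assumptions 1(i) and 2 hold, let $n\ge2$, and let $u_t$ take finitely many values. There is a smooth function $\chi$ such that $X_t=\chi(e_{1t},e_{nt})$ has the same law as $e_{1t}$ in every regime, although $|e_{1t}|$ is neither a function of $X_t$ nor independent of it.*

The construction is in Appendix A.8. With $n=d+1$, substituting $X_t$ for $e_{1t}$ in any invertible model gives an observationally equivalent model that is not invertible. For bounded $u_t$, the support condition in Assumption 1(iii) is therefore sharp.

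## 4 Structural analysis

Corollary 1 cannot be extended to signs. If $\xi_t$ is an independent standard normal variable, then $\tanh(M\xi_t)e_{1t}$ has nearly the law of $e_{1t}$ for large $M$, yet its sign is independent of $e_{1t}$.

Sizes nevertheless suffice for measuring sign asymmetry. Let $\mathrm{GIRF}_i(k,\delta)$ be the generalized impulse response of Koop, Pesaran, and Potter (1996) at horizon $k$ to $e_{it}=\delta$, conditional on $(w_t,u_t)$. Given $(|e_{it}|,w_t,u_t)$, both signs of $e_{it}$ are equally likely. For integrable $y_{t+k}$ and almost every $\delta>0$, it follows that
$$
\mathrm{GIRF}_i(k,\delta)+\mathrm{GIRF}_i(k,-\delta)
=2\big\{E[y_{t+k}\mid |e_{it}|=\delta,w_t,u_t]-E[y_{t+k}\mid w_t,u_t]\big\}.
$$
The left side is the asymmetry measure of Kilian and Vigfusson (2011). Theorem 3 identifies it without Condition C. This agrees with the point of Kolesár and Plagborg-Møller (2025) that variation in scale is uninformative about the effect of a shift in location.

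The criterion can also be informative in practice. By symmetry, $D(X_t)\ge|P(X_t\le0)-1/2|$. Virolainen (2026) reports 212 negative and 409 positive oil price shocks, for which the sample version of this bound is $0.16$. That series thus fits the family poorly, although the count alone cannot distinguish noninvertibility from estimation error or other misspecification.

## 5 Conclusion

For the shock process studied here, invertibility is generically determined by the distribution of the data. A partly revealed shock size makes the rank of the contrastive problem infinite, and a statistic with the assumed conditional law has the size of a true shock.

These are population results. They maintain the exclusion restriction and require every modulated shock, including the omitted ones, to follow (2.2) and (2.3). We have not determined whether they hold on the null set where Assumption 2 fails. Proposition 1 suggests that the power of tests may be limited, and a rate in Corollary 1 would help to quantify it.

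## Appendix A Proofs

We drop the time index. Put $s_i=q_2(e_i)$ and $\varphi(s)=s^2+2\sqrt\varepsilon\,s$, so that $q(e_i)=(\varphi(s_i),s_i)$. The function $\varphi$ acts on vectors coordinatewise. The vector $s$ carries the same information as the sizes and has a positive density on $(0,\infty)^n$. Hence the constant $1$ and the $2n$ variables $q_l(e_i)$ are linearly independent. Write
$$
\alpha(u)=(\lambda_{11}(u),\dots,\lambda_{n1}(u)),\qquad \zeta(u)=(\lambda_{12}(u),\dots,\lambda_{n2}(u)).
$$
A set of $\nu$-measure one is dense in the support of $\nu$, so under Assumption 1(iii) it has an accumulation point.

### A.1 Proof of Lemma 1

For real $x$ and $v$,
$$
\operatorname{Im}\Lambda_{j1}(x+\mathrm iv)=\frac{\sin(\kappa_{j1}v)}{2[\cosh\{\kappa_{j1}(x-\mathfrak c_{j1})\}+\cos(\kappa_{j1}v)]}, \tag{A.1}
$$
and the denominator vanishes exactly at the poles. The expression tends to zero uniformly in $v$ as $x\to\infty$, so $\Omega$ contains a right half-plane. Its absolute value is also at most $\frac12|\tan(\kappa_{j1}v/2)|$ for all $x$.

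For almost every parameter vector, Assumption 2(i) holds and the $2n$ numbers $\kappa_{ij}$ are rationally independent. Take such a vector and fix $i$. By Kronecker's theorem, an integer $k$ can be chosen so that all the numbers $(k+\frac12)\kappa_{j1}/\kappa_{i2}$, $j=1,\dots,n$, are arbitrarily close to integers. The horizontal line at height $(2k+1)\pi/\kappa_{i2}$ then satisfies the inequalities defining $\Omega$ and meets the half-plane. It therefore lies in $\Omega$, and it contains a pole of $\Lambda_{i2}$.

Assumption 2(i) is an open condition. For (ii), join $\mathbb R$ to the pole by a path in $\Omega$. A compact connected neighborhood of the path remains in $\Omega$ under small changes of the parameters, and the pole moves continuously. This proves openness.

Finally, suppose that a linear combination of the $\lambda_{ij}$ is constant on $U$. By the identity theorem, it is constant on $\mathbb C$ minus the poles of the transitions. At a pole of $\Lambda_{i2}$, only $\lambda_{i2}$ is singular, so its coefficient is zero. At a pole of $\Lambda_{i1}$, the only singular function that remains is $\lambda_{i1}$, so its coefficient is zero too. ∎

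The benchmark design of Virolainen (2026, Appendix B) satisfies Assumption 2(i), with $|\Delta_{j1}|<3.4$. On the horizontal half-lines running to the right from the poles $\mathfrak c_{i2}+11\pi\mathrm i/\kappa_{i2}$, formula (A.1) gives $|\operatorname{Im}\Lambda_{j1}|<0.2$. Thus Assumption 2(ii) holds as well.

### A.2 Two auxiliary lemmas

The first lemma extends an identity along the logistic path to all values of the second natural parameters.

**Lemma A.1.** *Let Assumption 2 hold. Let $F_1,\dots,F_L$ be holomorphic on $\Omega\times\mathbb C^n$ and positive on $\mathbb R\times\mathbb R^n$. On the latter set, define $H=\sum_l\beta_l\log F_l$, with real $\beta_l$. If $H(u,\zeta(u))=0$ for $u$ in a set with an accumulation point, then $H\equiv0$.*

*Proof.* Write $\zeta_i=-e^{M_i}$, where $M_i$ is the exponent in (2.3). Choose a pole $p_i\in\Omega$ of $\Lambda_{i2}$. Then $M_i$ has a pole at $p_i$, and every other $M_j$ is holomorphic there. Let $\Omega'$ be $\Omega$ with the poles of all shape transitions removed. It is open and connected.

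We first claim that a holomorphic function $G$ on $\Omega\times\mathbb C^n$ vanishes identically if $G(u,\zeta(u))=0$ for real $u$. We show by induction on $i$ that
$$
G\big(u,z_1,\dots,z_i,\zeta_{i+1}(u),\dots,\zeta_n(u)\big)=0 \tag{A.2}
$$
for all $u\in\Omega'$ and all nonzero $z_1,\dots,z_i$. For $i=0$, this is the identity theorem.

Suppose (A.2) holds for $i-1$, and fix nonzero $z_1,\dots,z_i$. Near its pole, $M_i$ takes every value of sufficiently large modulus. There are therefore points $u_k\to p_i$, with $u_k\ne p_i$, at which $M_i(u_k)=\log(-z_i)+2\pi\mathrm ik$, so that $\zeta_i(u_k)=z_i$. The left side of (A.2) is holomorphic on $\Omega'\cup\{p_i\}$ and vanishes at these points by the induction hypothesis. It thus vanishes identically. The case $i=n$ and continuity prove the claim.

Now let $\mathcal D=\partial_u+\sum_iM_i'(u)z_i\partial_{z_i}$. The real-analytic function $H(u,\zeta(u))$ vanishes on $\mathbb R$, and its derivative is $(\mathcal DH)(u,\zeta(u))$. The function
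$$
G=\Big(\prod_lF_l\Big)\Big(\prod_i\Lambda_{i2}^{-2}\Big)\,\mathcal DH
$$
extends holomorphically to $\Omega\times\mathbb C^n$, because the two products clear all denominators. By the claim, $\mathcal DH=0$ on $\mathbb R\times\mathbb R^n$.

Consequently, for each $C\in\mathbb R^n$, the value $H(u,C_1\zeta_1(u),\dots,C_n\zeta_n(u))$ does not depend on $u$. Differentiating in $C$ at zero gives, for every multi-index $\gamma\ne0$ and some constant $K_\gamma$,
$$
\partial_z^\gamma H(u,0)=K_\gamma\exp\Big\{-\sum_i\gamma_iM_i(u)\Big\}.
$$
The left side extends meromorphically to $\Omega$, since its only denominators are powers of the functions $F_l(u,0)\not\equiv0$. If $K_\gamma\neq0$, the right side has an essential singularity at each $p_i$ with $\gamma_i>0$. Hence $K_\gamma=0$. The real-analytic function $H(u,\cdot)$ is therefore constant, and its value is $H(u,\zeta(u))=0$. ∎

Part (i) of the second lemma adapts the degree argument in Step 4 of Virolainen (2026, Appendix A.1).

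**Lemma A.2.** *Let $X=h(y,w)$ be real-valued.*

*(i) Fix $w$. Suppose that the support of $X$ contains a neighborhood of zero, and that $q_1(X)$ and $q_2(X)$ are almost surely affine functions of $(q(e_1),\dots,q(e_n))$. Then $|X|=T_c(|e_i|)$ almost surely for some $i$ and some $c>0$.*

*(ii) Suppose that Condition C holds, that $|X|=T_c(|e_i|)$ almost surely for fixed $i$ and $c$, and that $X$ takes both signs with positive probability. Then $X=\iota T_c(e_i)$ almost surely for a constant $\iota\in\{-1,1\}$.*

*Proof.* (i) Write $q_2(X)=A(s)$ and $q_1(X)=A_1(s)$, where both polynomials have degree at most two and no cross terms. The relation $A_1=A^2+2\sqrt\varepsilon A$ holds almost everywhere on the orthant, and hence identically. Thus $A$ has degree at most one. As $A^2$ has no cross terms, $A=cs_i+b$ for some $i$. Since $q_2(X)$ is nonnegative and nonconstant with essential infimum zero, $c>0$ and $b=0$.

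(ii) The support of $(e,w,\xi)$ is $\mathbb R^n\times\Xi$, where $\Xi$ is connected. By continuity, $|X|=T_c(|e_i|)$ throughout this set. The ratio $X/T_c(e_i)\in\{-1,1\}$ is therefore constant on each of the connected subsets $\{e_i>0\}$ and $\{e_i<0\}$. If the two constants differed, $X$ would take only one sign. ∎

### A.3 The dichotomy at a fixed history

Fix $w$ and $u_0\in\mathbb R$, and write $P_u=P_{w,u}$. For a random vector $X$ that is a function of $(e,\xi)$, let
$$
\ell_u(X)=\log E_{u_0}[\,dP_u/dP_{u_0}\mid X\,].
$$
This is the log-likelihood ratio of $X$.

**Proposition A.1.** *Let Assumption 2 hold, let $U\subset\mathbb R$ have an accumulation point, and let $\psi(X)\in\mathbb R^k$ have connected support. Suppose that, for each $u\in U$, the variable $\ell_u(X)$ is almost surely an affine function of $\psi(X)$. Then there is a set $J$ such that $s_J$ is a function of $X$ and $s_{J^c}$ is independent of $X$ under every $P_u$. Moreover, for constants $C(u)$,*
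$$
\ell_u(X)=\sum_{i\in J}\{\lambda_i(u)-\lambda_i(u_0)\}'q(e_i)+C(u). \tag{A.3}
$$

The proof has four steps. Step 1 turns the hypothesis into an identity between conditional Laplace transforms. Step 2 shows that these transforms have common zeros. Step 3 deduces that the conditional laws are translates, and Step 4 shows that only degenerate coordinates can be translated.

**Step 1. An identity between Laplace transforms.** Let $\sigma_x$ be the conditional law of $s$ given $X=x$ under $P_{u_0}$. Define
$$
\begin{aligned}
m_x(ds)&=\exp\{-\alpha(u_0)'\varphi(s)-\zeta(u_0)'s\}\,\sigma_x(ds),\\
F_x(u,z)&=\int\exp\{\alpha(u)'\varphi(s)+z's\}\,m_x(ds).
\end{aligned}
$$
For $\delta>0$, the $P_{u_0}$-expectation of $\int\exp\{-\delta\sum_i\varphi(s_i)\}\,m_X(ds)$ is proportional to $\int_{\mathbb R^n}\exp\{-\delta|e|^2\}\,de<\infty$. Hence, for almost every $x$, the integral with respect to $m_x$ is finite for all $\delta>0$.

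Recall that $\operatorname{Re}\alpha_i<0$ on $\Omega$, that $\varphi(s_i)\ge s_i^2$, and that $|z's|\le\delta|s|^2+|z|^2/(4\delta)$. For such $x$, the function $F_x$ is therefore holomorphic on $\Omega\times\mathbb C^n$ and positive on $\mathbb R\times\mathbb R^n$, with
$$
|F_x(u,z)|\le C_{x,u}\exp\{C_{x,u}|z|^2\}. \tag{A.4}
$$
Also, $\ell_u(x)$ differs from $\log F_x(u,\zeta(u))$ by a function of $u$ alone.

We may take $U$ to be countable. Let $\mathcal S$ be the support of $\psi(X)$. Choose a set $\mathcal G$ of probability one on which the preceding properties hold, $\psi(x)\in\mathcal S$, and the assumed affine relations hold for all $u\in U$. Then $\psi(\mathcal G)$ is dense in $\mathcal S$.

Choose $x_0,\dots,x_L\in\mathcal G$ whose images under $\psi$ form an affine basis of the affine hull of $\mathcal S$. Let $\beta_0,\dots,\beta_L$ be the associated barycentric coordinates. For $x\in\mathcal G$, the identity
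$$
\log F_x(u,z)=\sum_{l=0}^L\beta_l(\psi(x))\log F_{x_l}(u,z) \tag{A.5}
$$
holds when $u\in U$ and $z=\zeta(u)$. By Lemma A.1, it holds on all of $\mathbb R\times\mathbb R^n$.

**Step 2. Common zeros.** For real $u$, let $\Pi_{x,u}$ be the probability measure proportional to $\exp\{\alpha(u)'\varphi(s)\}m_x(ds)$. Fix $u\in\mathbb R$ and $v\in[0,\infty)^n$, and put
$$
\Phi_x(\omega)=\frac{F_x(u,\omega v)}{F_x(u,0)}=\int e^{\omega v's}\,\Pi_{x,u}(ds),\qquad\omega\in\mathbb C.
$$
By (A.4), this is an entire function of order at most two. Differentiating (A.5) gives
$$
\Phi_x'/\Phi_x=\sum_l\beta_l(\psi(x))\,\Phi_{x_l}'/\Phi_{x_l}
$$
on $\mathbb R$, and hence as meromorphic functions. Taking residues at any $\omega_0\in\mathbb C$ yields
$$
\operatorname{ord}_{\omega_0}\Phi_x=\sum_l\beta_l(\psi(x))\operatorname{ord}_{\omega_0}\Phi_{x_l}.
$$
The right side is an affine function of $\psi(x)$ that takes integer values on $\psi(\mathcal G)$. It thus takes integer values on $\mathcal S$, and it is constant there because $\mathcal S$ is connected. All the functions $\Phi_x$, $x\in\mathcal G$, therefore have the same zeros with the same multiplicities.

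**Step 3. The conditional laws are translates.** By Hadamard's factorization theorem, two entire functions of order at most two with the same zeros and multiplicities differ by the exponential of a polynomial of degree at most two. Since $\Phi_x$ and $\Phi_{x_0}$ are positive on $\mathbb R$ and equal one at zero,
$$
\Phi_x(\omega)=\exp\{A_1\omega+A_2\omega^2\}\,\Phi_{x_0}(\omega)
$$
with real $A_1$ and $A_2$.

As $\omega\to-\infty$, the ratio $\omega^{-1}\log\Phi_x(\omega)$ tends to the essential infimum of $v's$ under $\Pi_{x,u}$. This limit is finite because $v's\ge0$. It does not depend on $u$, because $\Pi_{x,u}$ is equivalent to $m_x$. It follows that $A_2=0$ and that $A_1$ does not depend on $u$.

Differentiating at $\omega=0$ with $u=u_0$ gives $A_1=v'b(x)$, where
$$
b(x)=\int s\,\Pi_{x,u_0}(ds)-\int s\,\Pi_{x_0,u_0}(ds).
$$
Now set $\omega=-1$ and let $v$ vary. By uniqueness of Laplace transforms, $\Pi_{x,u}$ is the translate of $\Pi_{x_0,u}$ by $b(x)$, for every real $u$.

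**Step 4. Only degenerate coordinates move.** Put $\delta(u)=\alpha(u)-\alpha(u_0)$. The density of $\Pi_{x,u}$ with respect to $\Pi_{x,u_0}$ is proportional to $\exp\{\delta(u)'\varphi(s)\}$. Translate both measures by $-b(x)$. By Step 3, the density of $\Pi_{x_0,u}$ with respect to $\Pi_{x_0,u_0}$ is then proportional to $\exp\{\delta(u)'\varphi(s+b(x))\}$. By definition, it is also proportional to $\exp\{\delta(u)'\varphi(s)\}$. Hence
$$
\delta(u)'\{\varphi(s+b(x))-\varphi(s)\}
$$
is constant $\Pi_{x_0,u_0}$-almost surely.

By Lemma 1, the vectors $\delta(u)$ span $\mathbb R^n$. Since $\varphi(s_i+b_i)-\varphi(s_i)=2b_is_i+\varphi(b_i)$, each $b_i(x)s_i$ is constant $\Pi_{x_0,u_0}$-almost surely.

Let $J$ be the set of coordinates that are degenerate under $\Pi_{x_0,u_0}$. Then $b_i(x)=0$ for all $i\notin J$ and $x\in\mathcal G$. Thus $\Pi_{x,u_0}$ is the product of a point mass in the coordinates $J$ and a law in the coordinates $J^c$ that does not depend on $x$. The same is true of $\sigma_x$, which is proportional to $e^{\zeta(u_0)'s}\,\Pi_{x,u_0}(ds)$.

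So $s_J$ is a function of $X$, and $s_{J^c}$ is independent of $X$ under $P_{u_0}$. The density $dP_u/dP_{u_0}$ is the product of a function of $s_J$ and a function of $s_{J^c}$. The independence therefore persists under $P_u$, and conditioning this density on $X$ gives (A.3). ∎

### A.4 Proof of Theorem 1

The function $\exp r^\circ(\cdot,w,u)$ is proportional to the density of the law of $y$ under $P_{w,u}$ with respect to its law given $w$. By Assumption 1(iii) and Fubini's theorem, for almost every $w$ there is a set $U$ with $\nu(U)=1$ such that, for $u,u_0\in U$,
$$
r^\circ(y,w,u)-r^\circ(y,w,u_0)=\ell_u(y)+\text{constant}\quad\text{almost surely}. \tag{A.6}
$$

Suppose that (a) holds. After a null set is removed from $U$, the differences in (A.6) span a finite-dimensional space. Let $\psi$ consist of finitely many of them that span it. Then $\psi$ is continuous on the connected set in the hypothesis. The support of $\psi(y)$ is the closure of the image of that set, so it is connected. Proposition A.1, with $X=y$, gives (b).

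Suppose that (b) holds. The last paragraph of Step 4 gives (A.3), so $R(w)\le2|J|$. By Lemma 1, the functions (A.3) span a space of dimension $2|J|$ modulo constants when $u$ ranges over any set of $\nu$-measure one. A representation (3.1) allows at most $k$ such dimensions. Hence $R(w)=2|J|$.

For the last assertion, take $r_N\in\mathcal R_k$ with $\mathcal L(r_N)\to\mathcal L(r^\circ)$. Under the law of $(y,w,u^*)$, the objective is the expectation of
$$
-e^{r^\circ}\log(1+e^{-r})-\log(1+e^r),
$$
which is strictly concave in $r$ with its maximum at $r^\circ$. A subsequence of $r_N$ therefore converges to $r^\circ$ almost everywhere.

Every matrix $[r_N(y_a,w,u_b)]_{a,b}$ has rank at most $k+2$. For almost every $w$, the determinants of order $k+3$ formed from $r^\circ$ thus vanish almost everywhere. Let $l\le k+2$ be the largest order for which the determinants do not vanish almost everywhere. By Fubini's theorem, we can fix a nonsingular matrix of order $l$ whose determinant, after bordering by a further row $y$ and column $u$, vanishes for almost every $(y,u)$. Expanding that determinant gives
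$$
r^\circ(y,w,u)=\sum_{b\le l}\mu_b(u)\,r^\circ(y,w,u_b)
$$
almost everywhere, for some functions $\mu_b$. Hence $R(w)<\infty$. ∎

### A.5 Proof of Theorem 2

The classifier equals $r^\circ$ almost everywhere. Fix $w$ outside a null set, and let $\psi=(q(h_1),\dots,q(h_m))$. Its support is connected by (b). By (A.6), the variable $\ell_u(y)$ is affine in $\psi$ for all $u$ in a set $U$ of $\nu$-measure one, with $u_0\in U$. Proposition A.1 gives
$$
\sum_{j=1}^m\{\lambda_j^*(u)-\lambda_j^*(u_0)\}'q(h_j)=\sum_{i\in J}\{\lambda_i(u)-\lambda_i(u_0)\}'q(e_i)+\text{constant}. \tag{A.7}
$$

By (a), the coefficient vectors on the left span $\mathbb R^{2m}$. Each $q(h_j)$ is therefore affine in $(q(e_1),\dots,q(e_n))$, and Lemma A.2(i) gives $|h_j|=T_{c_j}(|e_{\pi(j)}|)$. The indices are distinct, because the support of $h$ has interior points.

We have $q(T_c(x))=B(c)q(x)$, where
$$
B(c)=\begin{bmatrix}c^2&2\sqrt\varepsilon\,c(1-c)\\0&c\end{bmatrix}.
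$$
Substitute this in (A.7) and compare coefficients. By (a), each $\pi(j)$ belongs to $J$, and for a constant vector $\boldsymbol a_j$,
$$
\lambda_{\pi(j)}=B(c_j)'\lambda_j^*+\boldsymbol a_j\qquad\nu\text{-almost everywhere}. \tag{A.8}
$$
The first coordinate says that $\lambda_{j1}^*-c_j^{-2}\lambda_{\pi(j)1}$ is constant. By Lemma 1, this determines $\pi(j)$ and $c_j$ from $\lambda_{j1}^*$. They therefore do not depend on $w$.

If $\lambda_j^*$ is logistic, then (A.8) holds on $\mathbb R$ by analyticity. Virolainen (2026, Appendix A.3) proves the following: when $\Delta_{i1}\Delta_{i2}\ne0$ and $\mathfrak c_{i1}\ne\mathfrak c_{i2}$, an identity $\lambda_i=B(c)'\bar\lambda+\boldsymbol a$ on an open interval, with $\bar\lambda$ logistic and $c>0$, forces $c=1$. Hence $c_j=1$. The statement about signs follows from Lemma A.2(ii). ∎

### A.6 Proof of Theorem 3

For almost every $w$, there is a set $U$ of $\nu$-measure one such that $X$ has density $p(\cdot\,;\mu(u))$ under $P_{w,u}$ for all $u\in U$. Fix such a $w$ and take $u_0\in U$. The vector $q(X)$ has connected support, so Proposition A.1 gives
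$$
\{\mu(u)-\mu(u_0)\}'q(X)=\sum_{i\in J}\{\lambda_i(u)-\lambda_i(u_0)\}'q(e_i)+\text{constant}.
$$
The left side is nonconstant for some $u$, so $J$ is nonempty. By Lemma 1, the right sides and the constants span a space of dimension $2|J|+1$. This space lies in the span of $1$, $q_1(X)$, and $q_2(X)$. Hence $J=\{i\}$ and the two spaces coincide. Lemma A.2(i) now gives $q_2(X)=cs_i$ with $c>0$.

If a variable has density (2.2), its image under $q_2$ has density proportional to
$$
g(s)\exp\{\lambda_1\varphi(s)+\lambda_2s\},\qquad g(s)=\frac{s+\sqrt\varepsilon}{\sqrt{\varphi(s)}},\quad s>0.
$$
Applying this to both $X$ and $e_i$ shows that $\log\{g(cs)/g(s)\}$ is a polynomial in $s$. It tends to zero as $s\to\infty$, so it vanishes identically. Its limit as $s\to0$ is $-\frac12\log c$. Thus $c=1$ and $|X|=|e_i|$.

It follows that $\mu=\lambda_i$ on $U$. By Lemma 1, two distinct true paths cannot agree $\nu$-almost everywhere. The index $i$ is therefore unique and does not depend on $w$. Lemma A.2(ii) gives the sign. ∎

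### A.7 Proof of Corollary 1

Suppose that the claim fails for some $\delta$. There are then models and statistics $X_N$ with $D(X_N)\to0$ and
$$
P\big(\big||X_N|-|e_i|\big|>\delta\big)\ge\delta\qquad\text{for all }i\text{ and }N. \tag{A.9}
$$
The reference laws depend continuously on their parameters. Along a subsequence, $(X_N,u,w)$ therefore converges weakly to a reference law with a nonconstant logistic path $\mu$. By analyticity, $\mu$ is not $\nu$-almost everywhere constant. By tightness, we may also assume that $(X_N,e,u,w)$ converges weakly to some $(X,e,u,w)$.

The law of $(e,u,w)$ is fixed. Approximating in $L^1$ by continuous functions thus gives
$$
E[a(X_N)b(e,u,w)]\to E[a(X)b(e,u,w)]
$$
for bounded continuous $a$ and bounded measurable $b$. Assumption 1 makes $X_N$ independent of $u$ given $(e,w)$, so $E[a(X_N)b]=E[a(X_N)E(b\mid e,w)]$. This identity passes to the limit. Hence $X$ is independent of $u$ given $(e,w)$.

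Using conditional quantiles, we can therefore realize the limit law with $X$ a measurable function of $(w,e,\xi)$, where $\xi$ is an independent uniform variable. This model satisfies Assumption 1, so Theorem 3 gives $|X|=|e_i|$ for some $i$. Then $|X_N|-|e_i|\to0$ in probability, contradicting (A.9). ∎

### A.8 Proof of Proposition 1

Label the regimes $l=1,\dots,L$. Let $G_l$ be the distribution function of $e_1$, and $p_l$ the density of $e_n$, in regime $l$. Since $\lambda_{n1}$ is strictly monotone, the $p_l$ have distinct Gaussian tail rates and are linearly independent. We can therefore choose smooth compactly supported functions $g_0\neq0,g_1,\dots,g_L$ such that
$$
\int g_0p_l=0,\qquad\int g_kp_l=\mathbf 1\{k=l\},\qquad k,l=1,\dots,L.
$$
These $L+1$ functions are linearly independent.

For $x,a\in\mathbb R$ and $b\in\mathbb R^L$, define
$$
\Psi_l(x,a,b)=\int G_l\Big(x+ag_0(z)+\sum_{k=1}^Lb_kg_k(z)\Big)p_l(z)\,dz-G_l(x).
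$$
Then $\Psi(x,0,0)=0$, and $\partial_b\Psi(x,0,0)=\operatorname{diag}(G_l'(x))$ is invertible. The implicit function theorem gives a smooth solution $b(x,a)$ of $\Psi=0$ near $(x,a)=(1,0)$, with $b(x,0)=0$.

Let $a(x)$ be a nonzero smooth function supported in a small neighborhood of $1$. Put
$$
S(x,z)=x+a(x)g_0(z)+\sum_{k=1}^Lb_k(x,a(x))g_k(z),
$$
with $S(x,z)=x$ outside that neighborhood. If $a$ is small enough in the $C^1$ norm, then $\partial_xS>1/2$. Let $\chi(\cdot,z)$ be the inverse of $S(\cdot,z)$, and set $X=\chi(e_1,e_n)$. In regime $l$,
$$
P(X\le x)=\int G_l(S(x,z))\,p_l(z)\,dz=G_l(x).
$$

The pair $(X,e_n)$ has a positive density, and $e_1=S(X,e_n)$. Whenever $a(x)\ne0$, the function $S(x,\cdot)$ is positive and nonconstant. Hence $|e_1|$ is not a function of $X$. It is not independent of $X$ either, because the events $\{|e_1|>2\}$ and $\{|X|>2\}$ coincide. ∎
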